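\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{alg}{Algorithm}
\DeclareMathOperator*{\argmin}{argmin}
\def\eps{\varepsilon}

\title{A short complexity proof for accelerated first-order methods\\
with H\"older continuous gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahookhosh gave complexity bounds for four accelerated (sub)gradient methods
for convex and strongly convex composite problems with H\"older continuous
gradients. We give one short proof for all four methods, with the original
constants. It rests on the observation that, as long as the claimed bound has
not been reached, all curvature estimates stay below a single constant. The
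H\"older case thereby reduces to the Lipschitz case. No recurrence with
fractional exponents has to be solved, and the line search needs no separate
analysis. The original statement requires three amendments, and we show by
examples that it fails without each of them.
\end{abstract}

\section{Introduction}
Let $C$ be a closed convex subset of a finite-dimensional normed space $V$. We
study the problem
\begin{equation}\label{e.prob}
\min_{x\in C}\ h(x):=f(x)+\psi(x),
\end{equation}
which is assumed to have a minimizer $x^*$ with finite value. Here $\psi$ is
proper, lower semicontinuous, and $\mu_p$-strongly convex. The function $f$ is
finite on $C$ and has (sub)gradients $\nabla f$ such that, for all $x,y\in C$,
\begin{gather}
f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac{\mu_f}{2}\|x-y\|^2,
\label{e.conv}\\
\|\nabla f(x)-\nabla f(y)\|_*\le L_\nu\|x-y\|^\nu,\label{e.holder}
\end{gather}
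where $\nu\in[0,1]$, $L_\nu>0$, and $\mu_f,\mu_p\ge0$. We write
$\mu:=\mu_f+\mu_p$. For $\eps>0$, a point $x\in C$ is an $\eps$-solution if
$h(x)-h(x^*)\le\eps$.

\subsection{Motivation \& history}
Optimal methods under \eqref{e.holder} go back to {\sc Nemirovski \& Nesterov}
\cite{NemN}. {\sc Devolder} et al.\ \cite{DevGN} treated such an $f$ as a
smooth function with an inexact oracle, fixing an artificial Lipschitz constant
before the run. {\sc Nesterov} \cite{NesU} let a line search find this
constant. {\sc Ahookhosh} \cite{Aho} incorporated strong convexity and obtained
the four methods ASGA-1, \dots, ASGA-4 considered here. At the same time,
{\sc Gasnikov \& Nesterov} \cite{GasN} developed the universal method of
similar triangles, which is close to ASGA-2. Its basic scheme appears in
{\sc Tseng} \cite{Tse}. Strongly convex weakly smooth problems are also treated
by {\sc Ito} \cite{Ito}, and by {\sc Chen} et al.\ \cite{CheKW} for a method
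whose averaging weight depends on the trial constant alone.

The analysis of these methods has two parts. The first bounds the error by a
constant over a scaling parameter $S_k$, plus $\eps/2$; see \cite{GasN} for a
short treatment. The second shows that $S_k$ grows quickly. It has to break a
circle: a larger curvature estimate gives a smaller averaging weight, and a
smaller weight calls for a larger estimate. The route of \cite{NesU,Aho} is to
argue that the line search ends, to bound each accepted estimate in terms of
its own weight, and to solve the resulting recurrence for
$S_k^{(1+\nu)/(1+3\nu)}$. For $\mu=0$, {\sc Gutman \& Pe\~na} \cite{GutP}
obtain the first part from duality and use a recurrence lemma with a real
exponent for the second. Also for $\mu=0$, {\sc Nesterov} \cite{NesG} analyzes
a modified method without reference to exponents. He develops a calculus of
global curvature bounds, proves that the search is finite, and then bounds the
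accepted estimates by an induction with two cases.

\subsection{Contribution}
We prove the main result of \cite{Aho}, that is, Theorems 5, 10, 14, and 18
there and their corollaries. The simplification is in the second part.
Proposition~\ref{p.ceil} shows in a few lines that a lower bound $\theta$ on
the weights and an upper bound $\Lambda$ on the estimates sustain each other.
This replaces the termination argument, the step-dependent bound on the
estimates, and the fractional recurrence. For $\mu>0$ the two bounds hold
forever, and the linear rate can be read off. For $\mu=0$ they hold until $S_k$
is as large as claimed, so the usual square-root estimate for Lipschitz
gradients is enough.

Freezing the constant is the idea of \cite{DevGN}; here it is frozen in the
proof only. For a nonaccelerated method, where the circle does not arise, a
fixed ceiling on the estimates is used in \cite[Theorem 3]{NesG}.
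Propositions~\ref{p.test} and \ref{p.cert} are known in substance
\cite{DevGN,NesU,Tse,GasN}. We prove them in full, once for all four methods.

The statement in the preprint \cite{Aho} needs three amendments. Each supplies
something that the proof given there uses tacitly.
\begin{enumerate}
\item[(A1)] If $\mu_f>0$, the norm is induced by an inner product. If
$\mu_f=0$, the norm and $\mu_p$ are arbitrary.
\item[(A2)] The extra subproblem of ASGA-3 and ASGA-4 contains the term
$\frac12\mu S_k\|x-z_k\|^2$ in \eqref{e.D}. For $\mu=0$ nothing changes.
\item[(A3)] The bounds for ASGA-2 and ASGA-4 depend on the initial estimate
when it is too large; see \eqref{e.M}.
\end{enumerate}
Section~\ref{s.main} contains the whole proof. Section~\ref{s.appl}, which the
proof does not use, shows that none of the amendments can be omitted.

\subsection{Preliminaries \& notation}
Let $\omega$ be a differentiable $1$-strongly convex function on $V$, with
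Bregman distance
\[
B_\omega(x,y):=\omega(x)-\omega(y)-\langle\nabla\omega(y),x-y\rangle
\ge\tfrac12\|x-y\|^2 .
\]
For $y\in C$, we define the model
\[
m_y(x):=f(y)+\langle\nabla f(y),x-y\rangle+\frac{\mu_f}{2}\|x-y\|^2+\psi(x).
\]
It is $\mu$-strongly convex by (A1), and $m_y\le h$ on $C$ by \eqref{e.conv}.
With $0^0=1$, we put
\[
r:=\frac{1-\nu}{1+\nu},\qquad p:=2-r=\frac{1+3\nu}{1+\nu}\in[1,2],\qquad
K:=\Big(\frac r\eps\Big)^{r}L_\nu^{\frac{2}{1+\nu}} .
\]

\section{Single- and double-subproblem accelerated (sub)gradient methods}
\label{s.main}
H\"older continuity enters only through the following inequality
(cf.\ \cite[Lemma 2]{NesU}).

\begin{prop}\label{p.test}
If $\alpha>0$ and $L\ge K\alpha^{-r}$, then, for all $x,y\in C$,
\begin{equation}\label{e.test}
f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\frac L2\|x-y\|^2
+\frac{\alpha\eps}{2}.
\end{equation}
\end{prop}

\begin{proof}
Let $d:=\|x-y\|$. Integrating \eqref{e.holder} along the segment from $y$ to
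$x$ gives $f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le L_\nu d^{1+\nu}/(1+\nu)$.
This settles $\nu=1$. For $\nu<1$, the weighted arithmetic--geometric mean
inequality gives
\[
\frac{Ld^2}{2}+\frac{\alpha\eps}{2}
\ge\Big(\frac{Ld^2}{1+\nu}\Big)^{\frac{1+\nu}{2}}
\Big(\frac{\alpha\eps}{1-\nu}\Big)^{\frac{1-\nu}{2}}
=\Big(\frac{L\alpha^r}{K}\Big)^{\frac{1+\nu}{2}}\frac{L_\nu d^{1+\nu}}{1+\nu}.
\qedhere
\]
\end{proof}

\subsection{The four algorithms}
Each method keeps a point $x_k$, a scaling parameter $S_k$, and an estimation
function $\phi_k$, with minimizer $z_k$ and minimum $\phi_k^*$ over $C$. It
starts from $z_0=x_0\in C$, $S_0=0$, and $\phi_0=B_\omega(\cdot,x_0)$. Let
\begin{equation}\label{e.D}
D_k(x):=B_\omega(x,z_k)+\frac{\mu S_k}{2}\|x-z_k\|^2,\qquad
P_k:=\begin{cases}
\phi_k-\phi_k^*&\text{for ASGA-1 and ASGA-2},\\
D_k&\text{for ASGA-3 and ASGA-4}.
\end{cases}
\end{equation}

\begin{alg}[iteration $k\ge0$]
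A \emph{trial} with the estimate $L>0$ finds the root $s>0$ of
\begin{equation}\label{e.s}
Ls^2=(1+\mu S_k)(S_k+s),
\end{equation}
sets the \emph{weight} $\alpha:=s/(S_k+s)$, and computes
\[
y:=(1-\alpha)x_k+\alpha z_k,\qquad
u:=\argmin_{C}\,(P_k+s\,m_y),\qquad
x:=(1-\alpha)x_k+\alpha u .
\]
The trial \emph{passes} if \eqref{e.test} holds for these values. The
iteration then ends with
\[
x_{k+1}:=x,\qquad S_{k+1}:=S_k+s,\qquad \phi_{k+1}:=\phi_k+s\,m_y,\qquad
\widehat L_{k+1}:=L .
\]
ASGA-1 and ASGA-3 use the estimate with $L=K\alpha^{-r}$, which passes by
Proposition~\ref{p.test}. ASGA-2 and ASGA-4 backtrack: the first trial of the
run uses a given $\overline L>0$, a failed trial is followed by one with
$\gamma_1L$, and a passed trial by one with $\gamma_2L$, where
$0<\gamma_2<1<\gamma_1$.
\end{alg}

In ASGA-1 and ASGA-2 we have $z_{k+1}=u$, so there is only one subproblem. For
ASGA-3 and ASGA-4, our $x_k,y,z_k$ are called $y_k,x_{k+1},v_k$ in \cite{Aho}.

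Multiplying \eqref{e.s} by $c_k/(S_k+s)^2$ shows that every trial satisfies
\begin{equation}\label{e.key}
1-\alpha=c_kL\alpha^2,\qquad\text{where }c_k:=\frac{S_k}{1+\mu S_k}
\text{ increases with }k.
\end{equation}
This equation determines $\alpha\in(0,1]$ from $L$. Hence the rule
$L=K\alpha^{-r}$ is well defined: its weight is the unique root of
$1-\alpha=c_kK\alpha^p$ in $(0,1]$.

The next result reduces the complexity analysis to a lower bound on $S_k$.

\begin{prop}\label{p.cert}
After $k\ge1$ iterations of any of the four methods,
\begin{equation}\label{e.cert}
h(x_k)-h(x^*)\le\frac{B_\omega(x^*,x_0)}{S_k}+\frac\eps2 .
\end{equation}
\end{prop}

\begin{proof}
On $C$, the function $\phi_k-\omega$ is $\mu S_k$-strongly convex. It has the
subgradient $-\nabla\omega(z_k)$ at $z_k$, because $z_k$ minimizes $\phi_k$.
The subgradient inequality reads $\phi_k-\phi_k^*\ge D_k$. Thus both choices of
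$P_k$ satisfy
\[
\phi_k-\phi_k^*\ \ge\ P_k\ \ge\ \frac{1+\mu S_k}{2}\|\cdot-z_k\|^2
\quad\text{on }C.
\]
The passed trial has $x_{k+1}-y=\alpha(u-z_k)$ and
$1+\mu S_k=S_{k+1}L\alpha^2$. Using the convexity of $m_y$, and then
\eqref{e.test} and $m_y\le h$, we get
\begin{align*}
\phi_{k+1}^*-\phi_k^*&\ge P_k(u)+s\,m_y(u)\\
&\ge S_{k+1}\Big(\frac L2\|x_{k+1}-y\|^2+m_y(x_{k+1})\Big)-S_km_y(x_k)\\
&\ge S_{k+1}h(x_{k+1})-S_kh(x_k)-\frac{s\eps}{2},
\end{align*}
where terms with the factor $S_0=0$ are zero. Summing from $\phi_0^*=0$ yields
\[
S_k\Big(h(x_k)-\frac\eps2\Big)\le\phi_k^*\le\phi_k(x^*)
\le B_\omega(x^*,x_0)+S_kh(x^*).\qedhere
\]
\end{proof}

\subsection{Complexity analysis}
We set
\begin{equation}\label{e.M}
M:=\begin{cases}
K&\text{for ASGA-1 and ASGA-3},\\
\max\{\gamma_1K,\overline L\}&\text{for ASGA-2 and ASGA-4}.
\end{cases}
\end{equation}
The following proposition is the reduction to the Lipschitz case.

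\begin{prop}\label{p.ceil}
Let $\theta\in(0,1]$ and $\Lambda:=M\theta^{-r}$. Suppose that iteration $k$ is
reached and that
\begin{equation}\label{e.cond}
c_k\Lambda\theta^2\le1-\theta .
\end{equation}
Then every trial in iterations $0,\dots,k$ has $L\le\Lambda$ and
$\alpha\ge\theta$.
\end{prop}

\begin{proof}
If such a trial has $\alpha<\theta$, then \eqref{e.key} and \eqref{e.cond} give
$c_kL\alpha^2\ge1-\alpha>1-\theta\ge c_k\Lambda\theta^2$. Therefore
\begin{equation}\label{e.imp}
\alpha<\theta\quad\Longrightarrow\quad L\alpha^2>\Lambda\theta^2=M\theta^p .
\end{equation}
In ASGA-1 and ASGA-3 we have $L\alpha^2=M\alpha^p$. So $\alpha\ge\theta$, and
$L=M\alpha^{-r}\le\Lambda$.

For ASGA-2 and ASGA-4 we follow the trials in order, starting from
$\overline L\le\Lambda$. A trial with $L\le\Lambda$ has $\alpha\ge\theta$ by
\eqref{e.imp}. The next estimate is larger only if this trial fails. In that
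case $L<K\alpha^{-r}$ by Proposition~\ref{p.test}, so the next estimate is
$\gamma_1L<\gamma_1K\theta^{-r}\le\Lambda$.
\end{proof}

Since $\Lambda\theta^2=M\theta^p$, condition \eqref{e.cond} holds for all small
$\theta$. The estimates within an iteration are thus bounded, and every line
search ends. Two further choices of $\theta$ give the main theorem.

\begin{thm}\label{t.main}
Let $\{x_k\}$ be generated by ASGA-1, ASGA-2, ASGA-3, or ASGA-4. Then
$\widehat L_1\le M$, and the following hold for all $k\ge1$.

\noindent(i) If $\mu>0$, then
\[
h(x_k)-h(x^*)\le\widehat L_1
\Big(1+\frac12\Big(\frac\mu M\Big)^{1/p}\Big)^{-p(k-1)}B_\omega(x^*,x_0)
+\frac\eps2 .
\]
(ii) If $\mu\ge0$, then
\[
h(x_k)-h(x^*)\le M\Big(\frac2k\Big)^{p}B_\omega(x^*,x_0)+\frac\eps2 .
\]
\end{thm}

\begin{proof}
Proposition~\ref{p.ceil} with $k=0$ and $\theta=1$ gives $\widehat L_1\le M$.
By \eqref{e.cert}, it remains to bound $1/S_k$. Note that
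$1/S_1=\widehat L_1$.

(i) Let $q:=(\mu/M)^{1/p}$, $t:=1/(1+q/2)$, and $\theta:=1-t^p$. Then
$\theta\le1-t^2\le2(1-t)=qt$, so $M\theta^p\le\mu(1-\theta)$. As $c_k\le1/\mu$,
condition \eqref{e.cond} holds for every $k$. Hence every iteration has
$S_k/S_{k+1}=1-\alpha\le t^p$, and $1/S_k\le\widehat L_1t^{p(k-1)}$.

(ii) Let $\theta:=2/(k+2)$. Suppose that
$\Lambda S_k\le(1-\theta)/\theta^2=k(k+2)/4$. As $c_k\le S_k$, condition
\eqref{e.cond} holds, so \eqref{e.s} gives $\Lambda(S_i-S_{i-1})^2\ge S_i$ for
$1\le i\le k$. As in the Lipschitz case, $\sqrt{\Lambda S_1}\ge1$ and
\[
\sqrt{\Lambda S_i}-\sqrt{\Lambda S_{i-1}}
\ge\frac{\sqrt\Lambda\,(S_i-S_{i-1})}{2\sqrt{S_i}}\ge\frac12 .
\]
Hence $\Lambda S_k\ge(k+1)^2/4$, a contradiction. Therefore
\[
\frac1{S_k}<\frac{\Lambda\theta^2}{1-\theta}=M\theta^{p-1}\,\frac2k
\le M\Big(\frac2k\Big)^p.\qedhere
\]
\end{proof}

Both bounds increase with $M$, and $K\le K':=\eps^{-r}L_\nu^{2/(1+\nu)}$.
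Replacing $M$ by $K'$ gives Theorems 5 and 14 of \cite{Aho}. If
$\overline L\le\gamma_1K'$, replacing $M$ by $\gamma_1K'$ gives Theorems 10 and
18. Their prefactor is read as $1/S_1$, as in the proof in \cite{Aho}.

\begin{cor}\label{c.main}
Let $S:=2B_\omega(x^*,x_0)/\eps$. If $MS\le1$, then $x_1$ is an
$\eps$-solution. Otherwise each method finds one within $k$ iterations, where
\[
k\le\big\lceil2(MS)^{1/p}\big\rceil\qquad\text{and, if }\mu>0,\qquad
k\le1+\big\lceil\big(1+2(M/\mu)^{1/p}\big)\ln(MS)\big\rceil .
\]
For $M=\mathcal O(K)$ and $\eps\to0$, these bounds are, respectively,
\[
\mathcal O\Big(\eps^{-\frac{2}{1+3\nu}}\Big)\qquad\text{and}\qquad
\mathcal O\Big(\mu^{-\frac{1+\nu}{1+3\nu}}L_\nu^{\frac{2}{1+3\nu}}
\eps^{-\frac{1-\nu}{1+3\nu}}\ln\big(\eps^{-\frac{2}{1+\nu}}\big)\Big).
\]
The number of oracle calls obeys bounds of the same orders.
\end{cor}

\begin{proof}
Take the first $k\ge1$ with $S_k\ge S$. The iteration counts follow from the
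bounds on $1/S_k$ just proved and from $\ln(1+q/2)\ge1/(1+2/q)$. With
backtracking and $J$ failed trials,
$\widehat L_k=\overline L\gamma_1^J\gamma_2^{k-1}$. Since $c_{k-1}\le S$,
Proposition~\ref{p.ceil} applies to iteration $k-1$ with $\theta=1/(1+MS)$ and
gives $\widehat L_k\le M(1+MS)$. Hence $J=\mathcal O(k+\ln(1/\eps))$, and each
trial makes at most two oracle calls.
\end{proof}

\section{Applicability of the complexity bounds}\label{s.appl}
We now show that Theorem~\ref{t.main} fails if any one of (A1)--(A3) is
dropped. All examples have $C=V$ and $\nu=L_\nu=K=1$.

\subsection{The norm}
We equip the chain quadratic of {\sc Nesterov} \cite[Section 2.1.4]{NesB} with
a non-Euclidean norm. Let $\rho:=\sqrt3/2$. For
$x=(\xi_1,\dots,\xi_n)\in\mathbb R^n$, let $\Pi_jx$ be obtained by setting the
coordinates after the $j$th to zero. With $\xi_0:=0$, define
\[
Q(x):=\sum_{i=1}^n(\xi_i-\rho\xi_{i-1})^2,\qquad
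\|x\|^2:=\max_{j\le n}Q(\Pi_jx).
\]
Since $\xi_j=\sum_{i\le j}\rho^{j-i}(\xi_i-\rho\xi_{i-1})$, the Cauchy--Schwarz
inequality gives $\xi_j^2\le4Q(x)$. Hence
$Q(\Pi_jx)\le Q(x)+\rho^2\xi_j^2\le4Q(x)$, and $Q(x)\le\|x\|^2\le4Q(x)$. Thus
\[
f(x):=\tfrac12Q(x-x^*),\qquad x^*:=(\rho,\rho^2,\dots,\rho^n),
\]
satisfies \eqref{e.conv} and \eqref{e.holder} with $\mu_f=1/4$ and $L_\nu=1$.
Take $\psi=0$, $x_0=0$, and $\omega=2\|\cdot\|_2^2$. This $\omega$ is
$1$-strongly convex because $\|x\|\le2\|x\|_2$, and $B_\omega(x^*,0)\le6$.

Let $E_k$ be the range of $\Pi_k$. If $y\in E_k$, then
$\nabla f(y)\in E_{k+1}$. So replacing $x\notin E_{k+1}$ by $\Pi_{k+1}x$
increases neither $\|x-y\|$ nor $m_y(x)$, and it strictly decreases
$B_\omega(x,y)$. By induction, all four methods have $x_k,z_k\in E_k$. For
$k<n$, coordinate $k+1$ of $x^*-x_k$ is therefore $\rho^{k+1}$, whence
$f(x_k)\ge\frac18(3/4)^{k+1}$. For $M\le2$, however, Theorem~\ref{t.main}(i)
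would give $f(x_k)\le12\cdot0.73^{k-1}+\eps/2$. This is false for large $k$,
$n>k$, and small $\eps$.

\subsection{The second subproblem}
Consider ASGA-3 with $P_k=B_\omega(\cdot,z_k)$, as printed in \cite{Aho}. On
$\mathbb R$, take $f'(x)=\min\{x,1\}$, $\psi(x)=\mu x^2/2$ with $\mu=1/100$,
and $B_\omega(x,y)=(x-y)^2/2$, so that $x^*=0$. Starting from
$x_0=1+(1+\mu)\eta$ with $\eta>0$ gives $x_1=z_1=\eta$. For $k\ge1$, as long as
$y\le1$, the subproblems read
\[
(1+\mu s)u=z_k-sy,\qquad(1+\mu S_{k+1})z_{k+1}=(1+\mu S_k)z_k-sy .
\]
By \eqref{e.s} with $L=1$, we have $sy=\alpha S_kx_k+(1+\mu S_k)z_k$ and
$\alpha^2S_k=(1-\alpha)(1+\mu S_k)$. Hence
\begin{equation}\label{e.lin}
x_{k+1}=-\frac{\mu S_k}{1+\mu s}\big((1-2\alpha)x_k+\alpha z_k\big),\qquad
z_{k+1}=-\frac{\alpha S_k}{1+\mu S_{k+1}}\,x_k .
\end{equation}
In this linear recursion $x_2,z_2<0$. For $k\ge2$ we have $S_k>2.6$, so $c_k>2$
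and $\alpha<1/2$. Thus $x_k$ and $z_k$ always have the same sign. The weights
tend to the root $a\in(0,1/10)$ of $1-a=100a^2$, and $s\to\infty$. It follows
that
\[
\liminf_{k\to\infty}|x_{k+1}/x_k|\ge(1-2a)(1-a)/a>1 .
\]
So there are arbitrarily large $N$ with $|x_N|=\max_{1\le k\le N}|x_k|$. Given
such an $N$, choose $\eta$ so that $|x_N|=\mu^3$. Then $|x_k|,|z_k|\le\mu^2$
for $1\le k\le N$, so the method does follow \eqref{e.lin} up to $x_N$. We
obtain $h(x_N)-h(0)\ge\mu^6/2$ with $B_\omega(0,x_0)\le1$. This contradicts
Theorem~\ref{t.main}(i) for large $N$ and small $\eps$.

The printed ASGA-4 with $\overline L=1$, $\gamma_1=2$, and $\gamma_2=1/2$
generates the same points. Indeed, its trials with $L=1/2$ have $x\ne y$ and
$|x|,|y|\le1$, so they fail once $\eps$ is small enough.

\subsection{The initial estimate}
Take $f(x)=x^2/2$, $\psi=0$, $B_\omega(x,y)=(x-y)^2/2$, and $x_0=1$, and run
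ASGA-2 or ASGA-4 with $\mu=0$. For fixed $k$ and $\overline L\to\infty$, we
have $S_k\to0$ and $x_k\to1$. Hence Theorem~\ref{t.main}(ii) cannot hold with
$M=\gamma_1K$ for every $\overline L$.

The orders in Corollary~\ref{c.main} nevertheless hold for every fixed
$\overline L$. If $\nu<1$, then $K\to\infty$ as $\eps\to0$, so eventually
$M=\gamma_1K$. If $\nu=1$, every trial with $L\ge K$ passes. After a number of
iterations independent of $\eps$, all estimates are then at most $\gamma_1K$.
From there on, \eqref{e.imp} gives the contraction in part (i) with
$M=\gamma_1K$.

\section{Final remarks}
Compared with the analysis for Lipschitz gradients and a known constant, the
bounds of \cite{Aho} cost only one use of the arithmetic--geometric mean
inequality and Proposition~\ref{p.ceil}. For the backtracking methods, that
proposition needs \eqref{e.test} for just one pair,
$(L,\alpha)=(\Lambda/\gamma_1,\theta)$. The linear rate $(1-\theta)^{k-1}$
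therefore holds, up to the term $\eps/2$, whenever $f$ satisfies this single
inequality on $C$ with $\Lambda\ge\overline L$ and
$\Lambda\theta^2\le\mu(1-\theta)$, whether or not $f$ belongs to a H\"older
class.

\begin{thebibliography}{99}
\bibitem{Aho} M. Ahookhosh, Accelerated first-order methods for large-scale
convex minimization, arXiv:1604.08846, version of April 2016.
\bibitem{CheKW} X. Chen, C. T. Kelley, L. Wang, Complexity of projected
gradient methods for strongly convex optimization with H\"older continuous
gradient terms, arXiv:2602.07961 (2026).
\bibitem{DevGN} O. Devolder, F. Glineur, Yu. Nesterov, First-order methods of
smooth convex optimization with inexact oracle, Math. Program. 146 (2014),
37--75.
\bibitem{GasN} A. V. Gasnikov, Yu. E. Nesterov, Universal method for stochastic
composite optimization problems, Comput. Math. Math. Phys. 58 (2018), 48--64;
revised version at arXiv:1604.05275.
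\bibitem{GutP} D. H. Gutman, J. F. Pe\~na, Perturbed Fenchel duality and
first-order methods, arXiv:1812.10198.
\bibitem{Ito} M. Ito, New results on subgradient methods for strongly convex
optimization problems with a unified analysis, arXiv:1504.03534 (2015).
\bibitem{NemN} A. S. Nemirovski, Yu. E. Nesterov, Optimal methods of smooth
convex minimization, USSR Comput. Math. Math. Phys. 25 (1985), 21--30.
\bibitem{NesB} Yu. Nesterov, Introductory Lectures on Convex Optimization,
Kluwer, 2004.
\bibitem{NesU} Yu. Nesterov, Universal gradient methods for convex optimization
problems, Math. Program. 152 (2015), 381--404.
\bibitem{NesG} Yu. Nesterov, Universal complexity bounds for universal gradient
methods in nonlinear optimization, arXiv:2509.20902 (2025).
\bibitem{Tse} P. Tseng, On accelerated proximal gradient methods for
convex-concave optimization, technical report, University of Washington, 2008.
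\end{thebibliography}

\end{document}
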